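# On reachability among sparse random obstacles: The depth of the $p$-domain of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controlled random walk on $\mathbb Z^d\times\{0,1,\dots\}$ that advances one row per step through known obstacles, placed independently with a small density $\rho$. There are finitely many actions, and under each of them the possible lateral steps are the points of the same lattice cube. We ask how far away a target can be if it must be reached without collision with probability $p\in(0,1)$. There are exactly two regimes. If all actions have the same mean step, this depth is of order $\rho^{-2(1+\alpha)/(d+2)}$, where $\alpha\ge d/2$ is the anomalous exponent of a parabolic Bellman equation. If two actions have different mean steps, the logarithm of the depth is of order $\rho^{-1/(d+1)}$. Both statements hold with probability tending to one as $\rho\to0$. The reciprocal of the least long-run average number of collisions obeys bounds of the same form.

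## 1 Introduction

A basic problem for a Markov Decision Process (MDP) is to drive the state to a target set $A$ before it meets an obstacle set $B$. Ávila and Junca [4] solve this problem by means of long-run average rewards. They also introduce the $p$-domain of attraction $\Lambda_{A,p}$, which for a closed target consists of the states from which $A$ can be reached with probability at least $p$. Their numerical example is an object that crosses a grid under a random wind, with obstacles scattered along the way. For one layout of obstacles they compute the level sets of the reach-avoid probability by linear programming.

The example suggests a question that no single computation answers. How far from the target does the $p$-domain extend when the obstacles are sparse, and which feature of the controls decides this?

We study an unbounded model patterned on that example. The object starts at the origin, moves up one row per step, and makes a random lateral step in $\mathbb Z^d$ whose law depends on the action. Each state above the initial row is an obstacle with probability $\rho$, independently of the others. The controller knows the set $B$ of obstacles. Let $\tau_B$ be its hitting time.

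**Definition 1.** Given $B$ and $p\in(0,1)$, let
$$V_n=\max_\pi P^\pi(\tau_B>n),\qquad L_p=\sup\{n\ge0\mid V_n\ge p\}.$$

Let $A_n$ be the set of states above row $n$, and make the obstacles outside $A_n$ absorbing. The origin then belongs to $\Lambda_{A_n,p}$ exactly when $n\le L_p$, so we call $L_p$ the *depth* of the $p$-domain. The same inequality decides feasibility of the constrained problem of [4] with risk bound $1-p$. We also consider the average cost problem in which the object continues after each collision.

**Definition 2.** Given $B$, the least collision rate is
$$g=\inf_\pi\ \liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}P^\pi(X_t\in B).$$

Motion through random obstacles has been studied for vehicles without noise. Karaman and Frazzoli [11] use percolation to show that a slow enough vehicle can avoid a Poisson forest forever, see also [6]. In our model the wind can always force a collision, and the problem is to measure how unlikely the controller can make it. Dynamic programming for reach-avoid problems with random obstacles is developed in [13], and the effect of random traps on time-optimal policies in a grid is studied in [5].

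The closest probabilistic work concerns a single site. Controlling the variance of a martingale changes the rate at which the probability of visiting a given point at a given time decays, see [1, 9]. Armstrong and Zeitouni [3] found the exact rate, for both the largest and the smallest probability, using the self-similar solutions of Armstrong and Trokhimtchouk [2]. These estimates cannot simply be added over many obstacles, since different obstacles call for different actions at the same moment. We know of no earlier estimate of $L_p$ or $g$ in a controlled model with noise.

We obtain the following results, assuming finitely many actions whose step laws all have the same cube as support (Assumption 3). The bounds on $L_p$ hold with probability tending to one as $\rho\to0$. Those on $g$ hold almost surely for small $\rho$.

(i) If all actions have the same drift, then $L_p$ and $1/g$ lie between two constant multiples of $\rho^{-\gamma}$, where $\gamma=2(1+\alpha)/(d+2)$ and $\alpha$ is the exponent of [2] (Theorem 10). We have $\gamma>1$ unless all actions also have the same covariance. A stationary policy that reacts only to the nearest obstacle attains this order.

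(ii) If two actions have different drifts, then $\log L_p$ and $\log(1/g)$ lie between two constant multiples of $\rho^{-1/(d+1)}$ (Theorem 12). In particular, steering along one lateral direction gives the same exponent as steering along all $d$ of them.

Section 2 sets up the model and gives a bound valid for all policies. Sections 3 and 4 treat the two regimes. Section 5 has examples with explicit exponents, and Section 6 lists open problems. The longer proofs are in the appendices.

## 2 Markov control model and random obstacles

### 2.1 The navigation model

Fix integers $d,r\ge1$ and a finite action set $\mathbb U$. The state space is $\mathbb X=\mathbb Z^d\times\{0,1,\dots\}$, and *row* $t$ is the set $\mathbb Z^d\times\{t\}$. Each action $u$ has a step law $\mu_u$ on $\mathbb Z^d$, and the stochastic kernel is
$$Q\big((y+\xi,t+1)\mid (y,t),u\big)=\mu_u(\xi).$$
The following is assumed throughout.

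**Assumption 3.** The support of every $\mu_u$ is $\{-r,\dots,r\}^d$.

Let $\kappa$ be the smallest positive value of $\mu_u(\xi)$. Let $m_u$ be the mean of $\mu_u$, called its *drift*, and let $\Sigma_u$ be its covariance matrix. By Assumption 3, $|m_u|_\infty<r$ and $\Sigma_u$ is positive definite.

Policies may be randomized and history dependent, see [12]. We write $P_x^\pi$ and $E_x^\pi$ for the law and the expectation of the state process $\{X_t\}$ started at $x$, and we omit $x$ when it is the origin. The set $B$ contains each state of rows $1,2,\dots$ independently with probability $\rho$. Its law and expectation are $\mathbf P$ and $\mathbf E$. The policy is chosen after $B$ is drawn.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d$, $r$, the laws $\mu_u$ and $p$, but not on $\rho$.

**Lemma 4.** The rate $g$ is almost surely constant. If the policy $\pi$ depends measurably on $B$, then almost surely
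$$g\le\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\mathbf E\,P^\pi(X_t\in B).$$

*Proof.* The policies form a compact metrizable space. The set $\{g<a\}$ is the projection of a Borel set of pairs $(B,\pi)$, so it is measurable for the completion of $\mathbf P$. Each state is visited at most once, so changing $B$ at finitely many states does not change $g$. The zero-one law gives the first claim, and Fatou's lemma gives the second. $\square$

### 2.2 Unavoidable collisions

In both regimes, the upper bound on the depth comes from the fact that no policy can keep the object inside empty regions.

Fix integers $T,\ell\ge1$ and a vector $v\in\mathbb R^d$. The *label* of a state $(y,t)$ is the $j\in\mathbb Z^d$ such that $y-tv\in\ell\,(j+[0,1)^d)$. The *cell* $\mathcal C(i,j)$ consists of the $T\ell^d$ states with label $j$ in the rows $(2i+1)T<t\le(2i+2)T$. Let $J_i$ be the label of $X_{2iT}$. The next result is proved in Appendix A.

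**Proposition 5.** Suppose there are $q>0$ and weights $w(j)\ge0$ with $\sum_jw(j)\le W$ such that, for every policy and every $i$, conditionally on the history up to time $2iT$:

(a) each state of $\mathcal C(i,J_i)$ is visited with probability at least $q$;

(b) for each $j$, the event $J_{i+1}-J_i=j$ has probability at most $w(j)$.

If $\rho T\ell^d\ge2\log(4W)$, then $g\ge q/(4T)$ almost surely, and
$$\mathbf P(L_p\ge2NT)\le 2^{1-N}/p\qquad\text{for }N=\lceil(2/q)\log(2/p)\rceil.$$

## 3 Controls with a common drift

In this section $m_u=m$ for every $u$, so the controller cannot steer and can only change the shape of the noise.

The *relative position* of a state $x=(y,t)$ with respect to a state $o=(y',t')$ is
$$[x,o]=\big(y-y'+(t'-t)m,\ t'-t\big).$$
A step $\xi$ changes it from $(z,s)$ to $(z+\xi-m,s-1)$. Put $\|(z,s)\|=(|z|^2+|s|)^{1/2}$. Then $\delta(x,o)=\|[x,o]\|$ is a metric on $\mathbb X$, and distinct states are at distance at least one.

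### 3.1 One obstacle

The diffusion approximation of the problem of avoiding one state leads to the Bellman equation
$$\partial_s\Phi=\min_{u\in\mathbb U}\tfrac12\operatorname{tr}(\Sigma_uD^2\Phi)\qquad\text{in }\mathbb R^d\times(0,\infty).\tag{1}$$
It is uniformly parabolic and positively homogeneous, so the following known result applies.

**Theorem 6** ([2, Theorem 1.1 and Example 3.12]). There is a unique $\alpha>0$ for which (1) has a positive viscosity solution satisfying
$$\Phi(z,s)=s^{-\alpha}\Phi(z/\sqrt s,1),\qquad \Phi(z,1)\le Ce^{-c|z|^2}.$$
Moreover $\alpha\ge d/2$, with equality if and only if all the $\Sigma_u$ coincide.

Fix such a $\Phi$. It is a classical solution, see Appendix B. Define
$$G_u=\tfrac12\operatorname{tr}(\Sigma_uD^2\Phi)-\partial_s\Phi,\qquad \omega=\frac{s}{s+|z|^2},\qquad \Psi=s^{-\alpha}\omega^{\alpha+d+3}.$$
By (1), $G_u\ge0$, and at each $(z,s)$ we can fix an action $u^*(z,s)$ for which it vanishes. Thus $G_u$ measures the loss from using $u$ in place of $u^*$. The function $\Psi$ will absorb errors in the region where $\Phi$ is very small, a device also used in [2, 3]. Finally, let
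$$\Delta_uf(z,s)=\sum_\xi\mu_u(\xi)f(z+\xi-m,s-1)-f(z,s).$$

**Lemma 7.** There are $\theta\in(0,1)$, $C_0\ge1$ and an integer $s_0\ge1$ such that the following hold for every $u$.

1. $\Phi\le C_0\Psi$ and $G_u\le C_0\,\omega^{d+1}\Psi/s$.
2. If $h=\|(z-z',s-s')\|\le\sqrt s/2$, then $|G_u(z,s)-G_u(z',s')|\le C_0(h/\sqrt s)^\theta\,\Psi(z,s)/s$.
3. If $s>s_0$, then $|\Delta_u\Phi-G_u|\le C_0s^{-\theta/2}\Psi/s$.
4. If $s>s_0$, then $\Delta_u\Psi\le(C_0\Phi-\Psi)/s$.

This lemma and the next proposition are proved in Appendix B. Part (i) of the proposition is essentially due to [3, Theorem 2.7 and Section 2.3]. Part (ii) extends their upper bound to policies that make mistakes, which is what we need for many obstacles.

**Proposition 8.** Let $[x,o]=(z,s)$ with $s\ge1$.

(i) If $s\ge C$ and $|z|\le\sqrt s$, then $P_x^\pi(X_s=o)\ge cs^{-\alpha}$ for every policy $\pi$.

(ii) Let $\varepsilon_1,\dots,\varepsilon_s\ge0$. Suppose that at each relative position $(z',\sigma)$ with $1\le\sigma\le s$, the policy $\pi$ uses only actions with $G_u(z',\sigma)\le\varepsilon_\sigma\Psi(z',\sigma)/\sigma$. Then
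$$P_x^\pi(X_s=o)\le C\exp\Big(C\sum_{\sigma=1}^s\frac{\varepsilon_\sigma}{\sigma}\Big)\Psi(z,s).$$

### 3.2 Many obstacles

Let $T=\lceil\rho^{-2/(d+2)}\rceil$, so that
$$1\le\rho T^{1+d/2}\le C.\tag{2}$$
This is the time in which about one obstacle comes within diffusive range of the object.

We define a stationary deterministic policy $\pi^*$ as follows. At a state $x$, find the obstacle $o'$ in the next $T$ rows that minimizes $\delta(x,o')$, breaking ties by a fixed rule, and use the action $u^*([x,o'])$. If these rows are empty, use a fixed action.

While the object approaches an obstacle $o$, it can be distracted by others. We measure this effect by
$$\nu(o)=\sum_{o'}\min\Big\{1,\big(T/\delta(o,o')^2\big)^{d+1}\Big\},$$
where $o'$ runs over the obstacles other than $o$ whose row differs from that of $o$ by at most $T$. The next proposition shows that each distraction costs at most a constant factor, however close it is to $o$.

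**Proposition 9.** There is a constant $C_1$ such that, for every set $B$, every $o\in B$ and every $x$ with $[x,o]=(z,s)$ and $1\le s\le4T$,
$$P_x^{\pi^*}(X_s=o)\le C_1e^{C_1\nu(o)}\Psi(z,s).$$

*Proof.* We apply Proposition 8(ii). For $T<\sigma\le4T$, Lemma 7(1) allows $\varepsilon_\sigma=C_0$. These terms contribute at most $C_0\log4$ to $\sum\varepsilon_\sigma/\sigma$.

Suppose now that the relative position with respect to $o$ is $(z',\sigma)$ with $\sigma\le T$. Let $o'$ be the obstacle selected by $\pi^*$, and $u$ the action used. If $o'=o$, then $G_u(z',\sigma)=0$. Otherwise put $h=\delta(o,o')\ge1$. Since $o'$ is at least as near as $o$, we have $h\le2\|(z',\sigma)\|$, and so $\omega(z',\sigma)\le4\sigma/h^2$.

If $h\le\sqrt\sigma/2$, we use Lemma 7(2) and the fact that $G_u$ vanishes at the relative position with respect to $o'$. If $h>\sqrt\sigma/2$, we use Lemma 7(1). In both cases
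$$G_u(z',\sigma)\le C\chi(h/\sqrt\sigma)\,\Psi(z',\sigma)/\sigma,\qquad \chi(a)=\min\{a^\theta,a^{-2d-2}\}.$$
Hence we may take $\varepsilon_\sigma=C\sum_{o'}\chi(\delta(o,o')/\sqrt\sigma)$, with $o'$ running over the same obstacles as in $\nu(o)$. For $h\ge1$,
$$\sum_{\sigma\le T}\frac{\chi(h/\sqrt\sigma)}\sigma=\sum_{\sigma\le\min\{h^2,T\}}\frac{\sigma^d}{h^{2d+2}}+\sum_{h^2<\sigma\le T}\frac{h^\theta}{\sigma^{1+\theta/2}}\le C\min\{1,(T/h^2)^{d+1}\}.$$
Therefore $\sum_\sigma\varepsilon_\sigma/\sigma\le C+C\nu(o)$. $\square$

**Theorem 10.** Suppose Assumption 3 holds and all actions have the same drift. Let $p\in(0,1)$ and $\gamma=2(1+\alpha)/(d+2)$. There are constants $c,C>0$ such that
$$\lim_{\rho\to0}\mathbf P\big(c\rho^{-\gamma}\le L_p\le C\rho^{-\gamma}\big)=1,$$
and $c\rho^\gamma\le g\le C\rho^\gamma$ almost surely for all small $\rho$.

*Proof.* *Bounds for all policies.* We apply Proposition 5 with a large time scale $T'$, with $v=m$ and with $\ell=\lfloor\sqrt{T'/d}\rfloor$. The relative position of $X_{2iT'}$ with respect to a state of $\mathcal C(i,J_i)$ satisfies $T'<s\le2T'$ and $|z|\le\sqrt s$. So (a) holds with $q=c(T')^{-\alpha}$, by Proposition 8(i). Azuma's inequality gives (b) with $w(j)=Ce^{-c|j|^2}$, uniformly in $T'$.

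We can therefore take $T'=\lceil C\rho^{-2/(d+2)}\rceil$ with $C$ large. Then $T'/q$ is of order $\rho^{-\gamma}$ and $q\to0$. This gives the upper bound on $L_p$ and the lower bound on $g$.

*Bounds for $\pi^*$.* If the sum defining $\nu(o)$ is extended to all states of the rows concerned, it is at most $CT^{1+d/2}$. We have $e^{ab}-1\le(e^a-1)b$ for $a>0$ and $b\in[0,1]$. By independence and (2), for any two states $o,o''$, possibly equal,
$$\mathbf E\big[e^{2C_1\nu(o)}\mid o,o''\in B\big]\le e^{2C_1}\exp\big(C\rho T^{1+d/2}\big)\le C.\tag{3}$$
Also, the sum of $\Psi(\cdot,s)$ over any translate of $\mathbb Z^d$ is at most $Cs^{d/2-\alpha}\le C$ for $s\ge1$. Hence Proposition 9 gives
$$\mathbf E\,P^{\pi^*}(\tau_B\le3T)\le C\rho T\longrightarrow0.\tag{4}$$

For $i\ge3$, let $I_i$ be the union of the rows $iT<t\le(i+1)T$, and let
$$\Xi_i=\sum_{o\in B\cap I_i}C_1e^{C_1\nu(o)}\,\Psi([X_{(i-3)T},o]).$$
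By Proposition 9, the expected number of collisions in $I_i$, given $B$, is at most $E^{\pi^*}\Xi_i$.

Consider the joint law of $B$ and the path. Let $\mathcal G_i$ be the $\sigma$-algebra generated by the path up to time $(i-3)T$ and the obstacles in rows up to $(i-1)T$. Since $\pi^*$ looks only $T$ rows ahead, the obstacles in later rows are independent of $\mathcal G_i$. The variable $\Xi_i$ is a fixed function of the obstacles in rows $(i-1)T<t\le(i+2)T$, as seen from $X_{(i-3)T}$. It follows that $\Xi_i$ is independent of $\mathcal G_i$, that its law does not depend on $i$, and that it is $\mathcal G_{i+3}$-measurable. In particular, $\Xi_i$ and $\Xi_j$ are independent when $|i-j|\ge3$.

For $o\in I_3$ put $\psi_o=T^\alpha\Psi([X_0,o])$. Then $\psi_o\le1$ and $\rho\sum_o\psi_o\le C$. By (3) and the Cauchy–Schwarz inequality,
$$\mathbf E\big[(T^\alpha\Xi_3)^2\big]\le C\rho\sum_o\psi_o^2+C\Big(\rho\sum_o\psi_o\Big)^2\le C.$$
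So $\sum_{3\le i<n}\Xi_i$ has mean at most $C_2nT^{-\alpha}$ and variance at most $CnT^{-2\alpha}$. The same bounds hold for its conditional expectation given $B$. Lemma 4 now gives $g\le C_2T^{-1-\alpha}\le C\rho^\gamma$. Moreover,
$$1-V_{nT}\le P^{\pi^*}(\tau_B\le3T)+E^{\pi^*}\sum_{3\le i<n}\Xi_i.$$
Take $n=\lfloor(1-p)T^\alpha/(2C_2)\rfloor$. The last term has mean at most $(1-p)/2$ and variance tending to zero. By (4) and Chebyshev's inequality, $V_{nT}\ge p$ with probability tending to one. On this event $L_p\ge nT\ge c\rho^{-\gamma}$. $\square$

## 4 Controls with different drifts

Suppose now that two actions $u_+$ and $u_-$ have drifts $m\pm b\mathbf e$, where $b>0$ and $\mathbf e$ is a unit vector. Our policy uses only these two actions. It cannot correct the noise in directions orthogonal to $\mathbf e$, so it cannot follow a route chosen in advance. Instead, it superposes detours of many sizes. To decide which size an obstacle needs, we use a decomposition of a sparse set into islands, an idea of Gács [8], see also [7].

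Fix an integer $R\ge2$ and put
$$\lambda=128,\qquad \ell_k=R\lambda^k,\qquad T_k=16R\lambda^{2k},\qquad K=\lceil\log_2R\rceil,\qquad H=5T_K.$$
Note that $H\le CR^{15}$. For a state $x=(y,t)$ write $\bar x=(y-tm)/b$ and $t_x=t$. We use the metric
$$\delta_R(x,x')=\max\Big\{|\bar x-\bar x'|,\ \tfrac14\sqrt{R\,|t_x-t_{x'}|}\Big\}.$$
Thus $\delta_R(x,x')\le\ell_k$ means that $|\bar x-\bar x'|\le\ell_k$ and $|t_x-t_{x'}|\le T_k$.

Let $B_0=B$ and
$$B_{k+1}=\{o\in B_k\mid \ell_k<\delta_R(o,o')\le15\ell_k\text{ for some }o'\in B_k\}.$$
The obstacles in $B_k\setminus B_{k+1}$ have *rank* $k$. Two of them are at distance either at most $\ell_k$ or more than $15\ell_k$. They therefore split into clusters of diameter at most $\ell_k$, any two of which are more than $15\ell_k$ apart. The *center* of a cluster is its lexicographically first state.

The policy maintains detours $D_t^k$ for $0\le k<K$. Let
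$$Z_t^k=\bar X_t-\mathbf e\sum_{j<k}D_t^j,\qquad 0\le k\le K,$$
be the position with the detours of rank below $k$ removed. A center $o$ of rank $k<K$ with $t_o\ge2T_k$ is examined at time $t_o-2T_k$. It is declared *active* if at that time $|Z^{k+1}-\bar o|\le4\ell_k$. We set
$$D_t^k=8\ell_k\max_o\ \min\Big\{1,\big(2-|t-t_o|/T_k\big)^+\Big\},\tag{5}$$
where $o$ runs over the active centers of rank $k$, and an empty maximum is zero.

A center contributes to (5) only strictly after its examination. So these definitions are not circular, $D_0^k=0$, and $D^k_{t+1}$ is known at time $t$. Moreover,
$$0\le D_t^k\le8\ell_k,\qquad |D^k_{t+1}-D^k_t|\le\tfrac12\lambda^{-k}.\tag{6}$$
Hence $v_t=\sum_{k<K}(D^k_{t+1}-D^k_t)$ lies in $[-1,1]$. The policy $\pi_R$ uses $u_\pm$ with probability $(1\pm v_t)/2$ at time $t$. Its performance is estimated in Appendix C, with the following result.

**Proposition 11.** There are constants $c,C_*,R_0>0$ such that the following holds whenever $R\ge R_0$ and $C_*\rho R^{d+1}\le1/4$. There is an event $\mathcal E$, determined by the obstacles in rows up to $H$, with $\mathbf P(\mathcal E)\le2C_*\rho R^{d+1}$ and
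$$\mathbf E\big[\mathbf 1_{\mathcal E^c}\,P^{\pi_R}(\tau_B\le n)\big]\le ne^{-cR}\qquad\text{for all }n.$$
Furthermore, $\mathbf E\,P^{\pi_R}(X_t\in B)\le e^{-cR}$ for all $t\ge H$.

The event $\mathcal E$ covers obstacles too close to the origin for a detour to begin in time. For the best choice of $R$ our bound on its probability does not tend to zero, so we remove it by a restart argument.

**Theorem 12.** Suppose Assumption 3 holds and two actions have different drifts. Let $p\in(0,1)$. There are constants $c,C>0$ such that
$$\lim_{\rho\to0}\mathbf P\big(c\rho^{-1/(d+1)}\le\log L_p\le C\rho^{-1/(d+1)}\big)=1,$$
and $c\rho^{-1/(d+1)}\le\log(1/g)\le C\rho^{-1/(d+1)}$ almost surely for all small $\rho$.

*Proof.* Apply Proposition 5 with $v=0$ and $\ell=T$. Every state of $\mathcal C(i,J_i)$ can be reached from $X_{2iT}$ by at most $2T$ admissible steps, so (a) holds with $q=\kappa^{2T}$. Since $|J_{i+1}-J_i|_\infty\le2r$, (b) holds with $W=(4r+1)^d$. Taking $T=\lceil C\rho^{-1/(d+1)}\rceil$ gives the upper bounds on $\log L_p$ and $\log(1/g)$.

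For the lower bounds, let $R$ be the largest integer with $C_*\rho R^{d+1}\le1/4$. Proposition 11 and Lemma 4 give $g\le e^{-cR}$.

Put $f_n=\mathbf E[1-V_n]$. On $\mathcal E$, consider the policy that first crosses $H$ rows optimally, using only those rows, and then crosses the next $n$ rows optimally from $X_H$. The rows above $H$ are independent of $\mathcal E$ and of the first stage. Since $V_n\ge V_{H+n}$, translation invariance gives
$$\mathbf E\big[\mathbf 1_{\mathcal E}(1-V_n)\big]\le f_H+\mathbf P(\mathcal E)f_n\le f_H+f_n/2.$$
On $\mathcal E^c$ we use $\pi_R$. Adding the two estimates, we get
$$f_n\le2ne^{-cR}+2f_H.$$
To bound $f_H$, apply Proposition 11 with the smaller parameter $R'=\lfloor\sqrt R\rfloor$ and with $n=H$:
$$f_H\le2C_*\rho(R')^{d+1}+He^{-cR'}.$$
This tends to zero with $\rho$, because $H\le CR^{15}$. Therefore $f_n\to0$ for $n=\lceil e^{cR/2}\rceil$. By Markov's inequality, $L_p\ge n$ with probability tending to one. $\square$

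## 5 Example

Let $d=1$, suppose all actions have the same drift, and let $\underline\sigma^2$ and $\overline\sigma^2$ be the smallest and the largest variance. Then (1) is the Barenblatt equation. Its self-similar profile is classically found by joining two solutions of linear equations at an inflection point, see [10]. For some ratios of the variances the result is elementary.

Let $He_n$ be the Hermite polynomial of degree $n$ for the weight $e^{-x^2/2}$. Let $a_j$ and $b_j$ be the smallest and the largest positive zero of $He_{2j}$.

**Proposition 13.** If $\overline\sigma/\underline\sigma=b_j/a_j$ for some $j\ge1$, then $\alpha=j-\frac12$ and $\gamma=(2j+1)/3$.

*Proof.* The even function $h(x)=He_{2j-2}(x)e^{-x^2/2}$ satisfies
$$h''=He_{2j}(x)e^{-x^2/2},\qquad h''+xh'+(2j-1)h=0.$$
The positive zeros of $He_{2j-2}$ and $He_{2j}$ strictly interlace, so $h$ has no zero in $[0,a_j]\cup[b_j,\infty)$. Put $x_*=\overline\sigma a_j=\underline\sigma b_j$, and define the positive function
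$$\phi(x)=\begin{cases}h(x/\overline\sigma)/h(a_j),&|x|\le x_*,\\ h(x/\underline\sigma)/h(b_j),&|x|\ge x_*.\end{cases}$$
On both sides of $x_*$ we have $\phi(x_*)=1$ and $\phi''(x_*)=0$, and the differential equation gives $\phi'(x_*)=-(2j-1)/x_*$. So $\phi$ is of class $C^2$.

The function $\phi''$ vanishes only at $\pm x_*$. It is negative at $0$ and positive for large $|x|$. Consequently
$$\min\{\underline\sigma^2\phi'',\overline\sigma^2\phi''\}+x\phi'+(2j-1)\phi=0,$$
which says that $s^{-(j-1/2)}\phi(z/\sqrt s)$ solves (1). The uniqueness in Theorem 6 identifies $\alpha$. $\square$

For instance, take $r=1$ and two symmetric actions with $\mu_u(\pm1)=\sigma_u^2/2$, where $\sigma_1^2=1/2$ and $\sigma_2^2=(5-2\sqrt6)/2\approx0.05$. Since $He_4(x)=x^4-6x^2+3$, we have $(b_2/a_2)^2=5+2\sqrt6=\sigma_1^2/\sigma_2^2$. Theorems 10 and 12 give the following orders of magnitude.

| Available actions | Depth $L_p$ |
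|---|---|
| Either action alone | $\Theta(\rho^{-1})$ |
| Both actions | $\Theta(\rho^{-5/3})$ |
| Both, one perturbed to have a fixed nonzero drift | $\exp\big(\Theta(\rho^{-1/2})\big)$ |

Every ratio of variances can be realized by two such actions. So Proposition 13 also shows that $\gamma$ can be arbitrarily large with nearest-neighbor steps and no steering.

## 6 Future work

The constants in our upper and lower bounds do not match. We do not know whether $\rho^\gamma L_p$ converges in the setting of Theorem 10, or whether $\rho^{1/(d+1)}\log L_p$ converges in that of Theorem 12. A related question is whether $gL_p$ tends to $\log(1/p)$. This would be an asymptotic counterpart, for a set that is not closed, of the identity in [4] between hitting probabilities and long-run averages. Finally, if the supports of the actions differ, some obstacles may be avoidable with certainty, and our upper bounds on the depth no longer apply. The regimes of such models remain to be classified.

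## References

[1] K. S. Alexander. Controlled random walk with a target site. *Electron. Commun. Probab.* 18, 2013.

[2] S. N. Armstrong and M. Trokhimtchouk. Long-time asymptotics for fully nonlinear homogeneous parabolic equations. *Calc. Var. Partial Differential Equations* 38:521–540, 2010. arXiv:0903.3068.

[3] S. N. Armstrong and O. Zeitouni. Local asymptotics for controlled martingales. *Ann. Appl. Probab.* 26:1467–1494, 2016.

[4] D. Ávila and M. Junca. On reachability of Markov chains: A long-run average approach. arXiv:1806.00052.

[5] K. Bilaï Biloa and O. Pierre-Louis. Optimal navigation in stochastic and disordered gridworlds. arXiv:2605.03568, 2026.

[6] S. Choudhury, S. Scherer and J. A. Bagnell. Theoretical limits of speed and resolution for kinodynamic planning in a Poisson forest. *Robotics: Science and Systems*, 2015.

[7] B. Durand, A. Romashchenko and A. Shen. Fixed-point tile sets and their applications. *J. Comput. System Sci.* 78:731–764, 2012.

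[8] P. Gács. Reliable computation with cellular automata. *J. Comput. System Sci.* 32:15–78, 1986.

[9] O. Gurel-Gurevich, Y. Peres and O. Zeitouni. Localization for controlled random walks and martingales. *Electron. Commun. Probab.* 19, 2014.

[10] S. Kamin, L. A. Peletier and J. L. Vázquez. On the Barenblatt equation of elasto-plastic filtration. *Indiana Univ. Math. J.* 40:1333–1362, 1991.

[11] S. Karaman and E. Frazzoli. High-speed flight in an ergodic forest. arXiv:1202.0253, 2012.

[12] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 1994.

[13] S. Summers, M. Kamgarpour, J. Lygeros and C. Tomlin. A stochastic reach-avoid problem with random obstacles. *Hybrid Systems: Computation and Control*, 2011.

[14] L. Wang. On the regularity theory of fully nonlinear parabolic equations: II. *Comm. Pure Appl. Math.* 45:141–178, 1992.

## A Proof of Proposition 5

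Call an index $i$ *exposed* if $\mathcal C(i,J_i)$ meets $B$, and let $S_N$ be the number of exposed indices $i<N$. Call a sequence of labels $j_0=0,j_1,\dots,j_{N-1}$ *sheltered* if fewer than $N/2$ of the cells $\mathcal C(i,j_i)$ meet $B$. By (b), every policy satisfies
$$P^\pi(S_N<N/2)\le\Theta_N:=\sum_{\text{sheltered}}\ \prod_{i=1}^{N-1}w(j_i-j_{i-1}).$$
The cells of one sequence are disjoint, and each is empty with probability at most $e^{-\rho T\ell^d}\le(4W)^{-2}$. So a given sequence is sheltered with probability at most $2^N(4W)^{-N}$. Condition (b) forces $W\ge1$, and therefore $\mathbf E\,\Theta_N\le2^{-N}$.

Whether $i$ is exposed is known at time $2iT$. If it is, then by (a) a collision occurs in the next $2T$ steps with conditional probability at least $q$. Hence $e^{qS_i}\mathbf 1\{\tau_B>2iT\}$ is a supermartingale under every policy, and
$$V_{2NT}\le e^{-qN/2}+\Theta_N.$$
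For the stated $N$, the first term is at most $p/2$. So $L_p\ge2NT$ implies $\Theta_N\ge p/2$, which has probability at most $2^{1-N}/p$.

Finally, under every policy the expected number of collisions up to time $2NT$ is at least $qE^\pi S_N\ge qN(1-\Theta_N)/2$. Since $\sum_N\mathbf E\,\Theta_N<\infty$, we have $\Theta_N\to0$ almost surely. This gives $g\ge q/(4T)$. $\square$

## B Proofs of Lemma 7 and Proposition 8

*Proof of Lemma 7.* The right side of (1) is a concave, uniformly elliptic function of $D^2\Phi$. We use the interior Evans–Krylov estimate for such equations, see [14]. It states that viscosity solutions are classical and that, for some $\theta\in(0,1)$, the following holds. Let $f$ be $\partial_s\Phi$ or an entry of $D^2\Phi$. On the cylinder $|z'-z|\le\frac12$, $|s'-1|\le\frac14$, the supremum of $|f|$ and its $\theta$-Hölder seminorm for $\|\cdot\|$ are at most $C$ times the supremum of $|\Phi|$ on the cylinder $|z'-z|\le1$, $|s'-1|\le\frac12$.

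By Theorem 6, the last supremum is at most $Ce^{-c|z|^2}$. Rescaling, we obtain
$$|f(z,s)|\le Cs^{-\alpha-1}e^{-c|z|^2/s},\qquad |f(z,s)-f(z',s')|\le C\Big(\frac h{\sqrt s}\Big)^\theta s^{-\alpha-1}e^{-c|z|^2/s}\tag{7}$$
whenever $h=\|(z-z',s-s')\|\le\sqrt s/2$. The Gaussian factor is bounded by a constant times any fixed power of $\omega$. This proves parts 1 and 2.

Let $\zeta=\xi-m$, where $\xi$ has law $\mu_u$. This vector is bounded and centered, and its covariance is $\Sigma_u$. For large $s$, Taylor's formula and (7) give
$$\Phi(z+\zeta,s-1)-\Phi(z,s)=\nabla\Phi\cdot\zeta+\tfrac12\zeta^{\top}D^2\Phi\,\zeta-\partial_s\Phi+O\big(s^{-\theta/2}\Psi/s\big),$$
with all functions on the right evaluated at $(z,s)$. Taking expectations proves part 3.

For part 4, write $\Psi=s^{d+3}(s+|z|^2)^{-\alpha-d-3}$. Then
$$\frac{\Psi(z+\zeta,s-1)}{\Psi(z,s)}=\Big(1-\frac1s\Big)^{d+3}(1+\vartheta)^{-\alpha-d-3},\qquad\vartheta=\frac{2z\cdot\zeta+|\zeta|^2-1}{s+|z|^2}.$$
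For large $s$ we have $|\vartheta|\le1/2$ and $(1-1/s)^{d+3}\le1-2/s$. Both $|E\vartheta|$ and $E\vartheta^2$ are at most $C/(s+|z|^2)=C\omega/s$. A second-order expansion therefore gives
$$\Delta_u\Psi\le(C'\omega-2)\Psi/s$$
for some constant $C'$. Where $C'\omega\le1$, this is at most $-\Psi/s$. Elsewhere $|z|/\sqrt s$ is bounded, so $\Psi\le C\Phi$ because $\Phi(\cdot,1)$ is positive and continuous. Part 4 follows. $\square$

*Proof of Proposition 8.* Let $(z_\sigma,\sigma)$ be the relative position with respect to $o$ when $\sigma$ steps remain.

(i) Put $\beta=\theta/4$, $C_3=2C_0/\beta$ and
$$F(z',\sigma)=(1+C_3\sigma^{-\beta})\Phi(z',\sigma)-\sigma^{-\beta}\Psi(z',\sigma).$$
For large $\sigma$ we have $\beta\sigma^{-\beta-1}\le(\sigma-1)^{-\beta}-\sigma^{-\beta}\le\frac12\sigma^{-\beta-1}$. Using $G_u\ge0$ and parts 3 and 4 of Lemma 7, we get for large $\sigma$
$$\Delta_u\big((1+C_3\sigma^{-\beta})\Phi\big)\ge\frac{2C_0\sigma^{-\beta}\Phi-2C_0\sigma^{-\theta/2}\Psi}{\sigma},\qquad \Delta_u(\sigma^{-\beta}\Psi)\le\frac{\sigma^{-\beta}(2C_0\Phi-\Psi/2)}{\sigma}.$$
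Since $\beta<\theta/2$, there is an integer $s_1$ such that $\Delta_uF\ge0$ for every $u$ and every $\sigma>s_1$. Thus $F(z_\sigma,\sigma)$ is a submartingale under every policy until $s_1$ steps remain.

Let $a=r-|m|_\infty>0$. The function $\Phi$ has Gaussian tails and $\Psi$ has polynomial tails. After increasing $s_1$, we therefore have $F(z',s_1)\le0$ whenever $|z'|\ge as_1$. Also, $F(\cdot,s_1)$ is bounded above.

If $|z_{s_1}|<as_1$, the lateral displacement needed to reach $o$ is $s_1m-z_{s_1}$, whose coordinates are at most $rs_1$ in absolute value. In that case $o$ is visited with conditional probability at least $\kappa^{s_1}$. Hence, for $s\ge s_1$,
$$P_x^\pi(X_s=o)\ge\kappa^{s_1}P_x^\pi(|z_{s_1}|<as_1)\ge c\,E_x^\pi F(z_{s_1},s_1)\ge cF(z,s).$$
For $|z|\le\sqrt s$ and large $s$, we have $F(z,s)\ge\Phi(z,s)-s^{-\alpha-\beta}\ge cs^{-\alpha}$.

(ii) Put $a_\sigma=C_0E_x^\pi\Phi(z_\sigma,\sigma)$ and $b_\sigma=E_x^\pi\Psi(z_\sigma,\sigma)$. For $s_0<\sigma\le s$, the hypothesis and Lemma 7 give
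$$a_{\sigma-1}\le a_\sigma+\frac{C_0(\varepsilon_\sigma+C_0\sigma^{-\theta/2})}{\sigma}\,b_\sigma,\qquad b_{\sigma-1}\le\Big(1-\frac1\sigma\Big)b_\sigma+\frac{a_\sigma}\sigma.$$
So the larger of the two quantities grows in this step by a factor of at most $1+C_0(\varepsilon_\sigma+C_0\sigma^{-\theta/2})/\sigma$. Initially it is at most $C_0^2\Psi(z,s)$. With $\sigma_0=\min\{s,s_0\}$, we obtain
$$b_{\sigma_0}\le C\exp\Big(C_0\sum_{\sigma=1}^s\frac{\varepsilon_\sigma}\sigma\Big)\Psi(z,s).$$
A visit to $o$ requires $|z_{\sigma_0}|\le2r\sqrt d\,s_0$, and then $\Psi(z_{\sigma_0},\sigma_0)\ge c$. Markov's inequality finishes the proof. $\square$

## C Proof of Proposition 11

We use two lemmas. The first shows that high ranks are rare.

**Lemma 14.** The event $\{o\in B_k\}$ depends only on the states at distance less than $\ell_k/2$ from $o$. There is a constant $C_*$ such that, with $\eta=C_*\rho R^{d+1}$, any ball of radius $15\ell_k$ centered at a state meets $B_k$ with probability at most $\eta^{2^k}$.

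*Proof.* By induction, the event depends only on the states within distance $15\sum_{j<k}\ell_j$ of $o$, and this is less than $\ell_k/2$.

A ball of radius $15\ell_k$ contains at most $n_k=CR^{d+1}\lambda^{(d+2)k}$ states. Let $p_k=\sup_o\mathbf P(o\in B_k)$. If $\delta_R(o,o')>\ell_k$, the events $\{o\in B_k\}$ and $\{o'\in B_k\}$ are independent. Hence $p_{k+1}\le n_kp_k^2$. Since $n_kn_{k+2}=n_{k+1}^2$, this gives
$$n_{k+2}\,p_{k+1}\le(n_{k+1}\,p_k)^2.$$
Define $C_*$ by $n_1=C_*R^{d+1}$. Then $n_1p_0=\eta$, so $n_kp_k\le n_{k+1}p_k\le\eta^{2^k}$. $\square$

Under $\pi_R$, the conditional mean of $\bar X_{t+1}-\bar X_t$ is $v_t\mathbf e$. So $M_t=Z_t^K$ is a martingale with $M_0=0$, and its increments are bounded by a constant. Call a time $t$ *calm* if
$$|M_t-M_s|\le\ell_k/2\qquad\text{for all }k<K\text{ and }(t-4T_k)^+\le s\le t.$$
Since $\ell_k^2/T_k=R/16$, the maximal form of Azuma's inequality gives, for every $B$ and $t$,
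$$P^{\pi_R}(t\text{ is not calm})\le CKe^{-cR}.\tag{8}$$

The second lemma shows that the detours succeed at calm times, except possibly near the origin.

**Lemma 15.** If $t$ is calm and $X_t$ is an obstacle of rank $k<K$, then $t<3T_k$ and $\delta_R(X_0,X_t)\le10\ell_k$.

*Proof.* We have $Z^{k+1}=M+\mathbf e\sum_{k<j<K}D^j$. By (6), the sum changes by at most $\lambda^{-k-1}$ per step, and $4T_k\lambda^{-k-1}=\ell_k/2$. Therefore
$$|Z_t^{k+1}-Z_s^{k+1}|\le\ell_k\qquad\text{for }(t-4T_k)^+\le s\le t.\tag{9}$$
We also have
$$Z_t^k=Z_t^{k+1}+D_t^k\mathbf e,\qquad|\bar X_t-Z_t^k|\le8\sum_{j<k}\ell_j\le\ell_k.\tag{10}$$

Suppose that $t\ge3T_k$, and let $o$ be the center of the cluster containing $X_t$. Then $|t-t_o|\le T_k$, so $o$ was examined at a time in $[t-3T_k,t-T_k]$. By (10),
$$|Z_t^k-\bar o|\le2\ell_k.\tag{11}$$

*Case 1: $o$ is active.* Then $D_t^k=8\ell_k$ by (5), and $|Z_t^{k+1}-\bar o|\le5\ell_k$ by (9). So $|Z_t^k-\bar o|\ge3\ell_k$, which contradicts (11).

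*Case 2: $o$ is not active.* Then $|Z_t^{k+1}-\bar o|>3\ell_k$ by (9), so (11) forces $D_t^k>0$. Hence there is an active center $o'\ne o$ of rank $k$ with $|t-t_{o'}|<2T_k$. It was examined at a nonnegative time in $[t-4T_k,t]$, so $|Z_t^{k+1}-\bar o'|\le5\ell_k$ by (9). By (6) and (11), $|Z_t^{k+1}-\bar o|\le10\ell_k$. Thus $|\bar o-\bar o'|\le15\ell_k$ and $|t_o-t_{o'}|\le3T_k$. This gives $\delta_R(o,o')\le15\ell_k$, which is impossible for distinct clusters.

So $t<3T_k$. Now (9) with $s=0$ gives $|Z_t^{k+1}|\le\ell_k$, and then (6) and (10) give $|\bar X_t|\le10\ell_k$. $\square$

We can now prove the proposition. Let $\mathcal E$ be the event that, for some $k<K$, the set $B_k$ has a point within distance $10\ell_k$ of the origin. By Lemma 14, it depends only on the rows up to $T_K$. Since $\eta\le1/4$, its probability is at most $\sum_k\eta^{2^k}\le2\eta$.

By Lemma 15, if $\mathcal E$ does not occur or if $t\ge H$, a collision at time $t$ implies that $t$ is not calm or that $X_t\in B_K$. It remains to bound the probability of the last event.

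Whether a state is a center of some rank $k<K$ depends only on the states within distance $\ell_k+\ell_{k+1}/2\le\ell_K$ of it. Therefore the law of $X_s$ under $\pi_R$ depends only on the rows up to $s+3T_K$. For a state $o$ in row $t$, the event $\{o\in B_K\}$ depends only on the rows from $t-T_K$ on.

Take $s=(t-H)^+$. Then $P^{\pi_R}(X_s=x)$ is independent of $\{o\in B_K\}$ for every state $x$ and every $o$ in row $t$. From $x$, at most $(2rH+1)^d$ states of row $t$ can be reached. By Lemma 14,
$$\mathbf E\,P^{\pi_R}(X_t\in B_K)\le(2rH+1)^d\,\eta^{2^K}\le CR^{15d}\,4^{-R}.$$
For large $R$, the sum of this bound and (8) is at most $e^{-cR}$, with a smaller $c$. This proves the last assertion of the proposition, and summing over $1\le t\le n$ proves the first. $\square$
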